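# Exact Limits on Acquiring Meaning from Ungrounded Form: How Reliably Can a Language Model Understand?

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a system that sees only text learn which expressions mean the same thing? Merrill et al. (2021) modeled this task as emulating a language's semantics from assertion queries. They showed that one class of languages can be emulated and another cannot. They left open what separates such classes, and what changes if the emulator may err. We answer both questions for every class of languages. We define a combinatorial parameter, the *width* $w$ of a class, and prove that the best success probability of a computationally unrestricted emulator is exactly $w/(2w-1)$. For Turing machines, the same formula holds with an effective version of width. Every width occurs. The known counterexample has infinite width, so no emulator for it can guarantee more than a coin flip. The same is true of a class in which no expression ever changes its value. Conversely, variable binding over unknown finite domains can be emulated perfectly.

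## 1 Introduction

Language models are trained on form, yet they are used as if they had access to meaning. Bender and Koller (2020) argued that form alone cannot provide this access. One reply is that text contains *assertions*: a programmer who writes `assert x == y` usually expects the test to pass, so a corpus leaks facts about what its expressions denote.

Merrill et al. (2021) formalized this reply. Their learner may ask whether two expressions have equal values in a context. It must then produce representations from which equality can be decided, in every context, with no further queries. They proved that such *emulation* is possible for strongly transparent languages and impossible for a class of Python-like languages called LEQ. Both theorems concern deterministic emulators that never err. Their open questions include which other properties govern emulatability, and what a probabilistic definition would change.

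Later work has approached the issue from other directions. Wu et al. (2023) tested the role of transparency experimentally, and noted that a weaker condition might suffice. Merrill et al. (2022) extracted entailment from ideal models of Gricean speakers. Asher et al. (2023) studied obstacles to learning universal quantification. Cheng and Cotterell (2026) bounded how well a speaker's intent can be decoded when the context is hidden. To our knowledge, neither open question has been settled.

We obtain the following results.

- **An exact formula (§4).** A class of width $w$ has optimal success probability $w/(2w-1)$ when computation is unrestricted. Thus the optimum is always one of $1,\frac23,\frac35,\frac47,\dots$ or $\frac12$, and it is attained. For Turing machines, $w$ is replaced by an effective analogue $v\ge w$. Emulation in the original sense is the case $v=1$. The two classes of Merrill et al. lie at the two ends of this scale.
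- **Impossibility without context dependence (§5).** Every value on the scale occurs among languages in which each expression has one fixed Boolean value.
- **A sharp boundary for variable binding (§6).** Programs with assignments over an unknown finite domain can be emulated. Adding any one language with an infinite domain lowers the optimum from $1$ to $\frac12$.

Appendix A shows that $v=w$ for classes described by finite automata, and that $v>w$ is possible in general.

Our closest technical predecessors are in inductive inference. The fractions $k/(2k-1)$ are Freivalds's (1979) thresholds for probabilistic one-shot identification of total recursive functions. We borrow from this literature the idea of replacing a probabilistic learner with a finite team (Daley et al., 1991; Ambainis, 2008). There, a hypothesis must be right everywhere, and the levels above $\frac12$ merge when computation is unrestricted. Here, success is measured question by question, the target is partial, and the levels persist without computational limits. Width one is analogous to the conditions for finite identification of Mukouchi (1992) and Lange and Zeugmann (1992). The recursion defining width is inspired by Cantor–Bendixson rank and by Littlestone's (1988) mistake trees.

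## 2 Preliminaries

### 2.1 Meaning

We use the framework of Merrill et al. (2021). Fix a finite alphabet $\Sigma$, and write $\lambda$ for the empty string. A *context* is a pair of strings $\kappa=\langle l,r\rangle$. A language $L$ assigns each string $e$ in each context a denotation $[\![e\mid\kappa]\!]_L$ from a countable set. The special value $\emptyset$ means that $e$ is not *valid* in $\kappa$. All classes of languages are assumed nonempty.

A language is *strongly transparent* if each expression, wherever it is valid, has the value it has in the empty context $\langle\lambda,\lambda\rangle$. These languages form the class TRANSPARENT.

The class LEQ consists of languages $L_m$ for $m\in\mathbb N\cup\{\infty\}$. Their strings are the programs

```python
def leq() -> bool:
    return i < M
print(E)
```

where `i` stands for a decimal numeral and `E` for either `leq()` or `True`. In $L_m$, the name `M` denotes $m$. Everything else follows Python.

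### 2.2 Assertion Queries

A *question* is a triple $q=(e,e',\kappa)$. The *assertion oracle* returns $\aleph_L(q)=1$ if $[\![e\mid\kappa]\!]_L=[\![e'\mid\kappa]\!]_L$, and $0$ otherwise.

Any question may be put to the oracle, but an emulator is tested only on valid expressions. We therefore set $L(q)=\aleph_L(q)$ if $e$ and $e'$ are both valid in $\kappa$, and leave $L(q)$ undefined otherwise. Let $Q_n$ be the set of questions with $|e|,|e'|\le n$. Their contexts can have any length.

Fix a computable enumeration of all questions. Let $L[t]\in\{0,1\}^t$ list the oracle's answers to the first $t$ of them. We call binary strings *transcripts*, and say that $L$ *extends* $\sigma$ if $L[|\sigma|]=\sigma$.

### 2.3 Turing Machines

We write $\mu_L$ for a machine $\mu$ run with oracle $\aleph_L$. Probabilistic machines can also flip fair coins.

To separate lack of information from lack of computing power, we sometimes allow *advice*. This is an additional oracle that may depend on the class, but not on the language being learned. Any function on strings is computable with suitable advice, so this models unrestricted computation.

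## 3 Research Question: How Reliably Do Assertions Enable Emulation?

**Definition 1** ($\aleph$-emulation; Merrill et al., 2021). A class $\mathcal L$ is *$\aleph$-emulatable* if there are an oracle machine $\mu$ and an ordinary machine $\delta$ such that
$$\delta(\mu_L(e),\mu_L(e')\mid\kappa)=L(e,e',\kappa)$$
whenever $L\in\mathcal L$ and the right side is defined.

We take $\mu_L$ to halt on every string for every $L\in\mathcal L$. Throughout, $\delta$ is a decision procedure: it returns $0$ or $1$ on every input. Our impossibility results with advice also cover partial $\delta$, since advice can complete it.

For a probabilistic version, we view $\mu$ as a training run. It receives a bound $n$ on expression length, queries the oracle for as long as it likes, and returns a frozen model. A run that never ends counts as a failure.

**Definition 2** ($p$-emulation). A class $\mathcal L$ is *$p$-emulatable* if there are a probabilistic oracle machine $\mu$ and a decision procedure $\delta$ such that, for all $L\in\mathcal L$ and all $n$:

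1. $\mu_L(n)$ halts with probability at least $p$.
2. For each $q\in Q_n$ with $L(q)$ defined,
$$\Pr\big[\mu_L(n)\text{ halts and }\delta(\mu_L(n),q)=L(q)\big]\ge p.$$

Let $p(\mathcal L)$ be the supremum of such $p$, and let $p^*(\mathcal L)$ be the supremum when both machines may use advice.

The second condition implies the first unless it is vacuous. It says that expected accuracy is at least $p$ under every test distribution on valid questions in $Q_n$. Answering with a random bit achieves $p=\frac12$. At the other extreme, we recover Definition 1.

**Lemma 1.** *A class is $\aleph$-emulatable iff it is $1$-emulatable without coins. The same holds with advice.*

*Proof.* Given machines for Definition 1, on input $n$ output the table of $\mu_L(e)$ for all $|e|\le n$. Answer a question by applying $\delta$ to its two entries.

Conversely, given coin-free machines for Definition 2, represent $e$ by $(e,\mu_L(|e|))$. Answer a question using the model attached to the longer expression. ∎

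The second half adapts the memoization argument in Appendix B of Merrill et al. (2021).

**Question 1.** *Given a class $\mathcal L$, what are $p(\mathcal L)$ and $p^*(\mathcal L)$?*

## 4 General Case

### 4.1 Width

An emulator is in trouble if, however long it trains, two languages fit its observations but disagree on a question. The trouble compounds if those two languages have the same problem. Width counts the alternatives that arise in this way.

**Definition 3** (Width). Fix $\mathcal L$ and a level $n$. Every $L\in\mathcal L$ *splits $1$ way*. For $k\ge2$, a language $L\in\mathcal L$ *splits $k$ ways* if, for every $t$, there are a question $q\in Q_n$, positive integers $k_0+k_1=k$, and languages $L_0,L_1\in\mathcal L$ such that, for $b=0,1$,
$$L_b[t]=L[t],\qquad L_b(q)=b,\qquad L_b\text{ splits }k_b\text{ ways}.$$
We call these data a *$k$-witness at $L[t]$*. The *width* of $\mathcal L$ is the supremum of all $k$ such that some language splits $k$ ways at some level.

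A language that splits $k+1$ ways also splits $k$ ways. This is trivial for $k=1$. For $k\ge2$, each witness has some $k_b\ge2$, which we can lower by one by induction. Also, enlarging a class cannot reduce its width.

**Example.** TRANSPARENT has width $1$. Take $t$ large enough to cover the finitely many questions in $Q_n$ with empty context. Two strongly transparent languages that agree on these cannot give opposite answers anywhere in $Q_n$.

### 4.2 Budgets

Width describes what an adversary can do. The dual object describes what an emulator can do. It keeps a count $B$ of alternatives still to be guarded against, and reserves a share $B_b$ for each answer $b$.

**Definition 4** (Budget). A *budget of order $k$* for $\mathcal L$ consists, at each level $n$, of nonnegative integers $B(\sigma)$, $B_0(\sigma,q)$ and $B_1(\sigma,q)$ for all transcripts $\sigma$ and all $q\in Q_n$. They must satisfy:

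- **(B1)** None of the three increases when $\sigma$ is extended.
- **(B2)** $B_0(\sigma,q)+B_1(\sigma,q)\le B(\sigma)$.
- **(B3)** For $L\in\mathcal L$, the eventual value $B(L):=\min_t B(L[t])$ lies in $\{1,\dots,k\}$.
- **(B4)** If $L\in\mathcal L$ and $L(q)=b$, then $B(L)\le B_b(L[t],q)$ for every $t$.

The budget is *computable* if these numbers are computable from $n$, $\sigma$ and $q$. The *effective width* of $\mathcal L$ is the least order of a computable budget, or $\infty$ if there is none.

### 4.3 The Optimal Success Probability

Write $\pi(k)=k/(2k-1)$ and $\pi(\infty)=\frac12$.

**Theorem 1.** *Let $\mathcal L$ be any class of languages, with width $w$ and effective width $v$. Then $w\le v$, and*
$$p^*(\mathcal L)=\pi(w),\qquad p(\mathcal L)=\pi(v).$$
*Both suprema are attained. Moreover, $\mathcal L$ is $\aleph$-emulatable iff $v=1$, and it is $\aleph$-emulatable with advice iff $w=1$.*

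The proof has three steps. We show that budgets are dual to width, then turn budgets into emulators, and finally turn emulators into budgets.

**Lemma 2.** *A class has width at most $k$ iff it has a budget of order $k$.*

*Proof.* Fix a level $n$, and suppose first that there is a budget of order $k$. We show by induction on $j$ that $B(L)\ge j$ whenever $L$ splits $j$ ways. The case $j=1$ is (B3). For $j\ge2$, choose $t$ with $B(L[t])=B(L)$ and take a $j$-witness at $L[t]$. By (B2), (B4) and induction,
$$B(L)\ge B_0(L[t],q)+B_1(L[t],q)\ge B(L_0)+B(L_1)\ge j.$$
Now (B3) gives $j\le k$.

Conversely, suppose the width is at most $k$. Let $\rho(L)\le k$ be the largest number of ways that $L$ splits at level $n$. With $\max\varnothing=0$, define
$$B_b(\sigma,q)=\max\{\rho(L): L\in\mathcal L\text{ extends }\sigma,\ L(q)=b\},$$
$$B(\sigma)=\max\Big\{1,\ \max_{q\in Q_n}\big(B_0(\sigma,q)+B_1(\sigma,q)\big)\Big\}.$$
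Conditions (B1) and (B2) are immediate. Conditions (B3) and (B4) will follow once we show $B(L)\le\rho(L)$.

Put $j=\rho(L)$. Since $L$ does not split $j+1$ ways, there is no $(j+1)$-witness at some $\sigma=L[t]$. Suppose that $B_0(\sigma,q)+B_1(\sigma,q)>j$ for some $q$.

- If both terms are positive, the languages attaining them form a $(j+1)$-witness at $\sigma$, after lowering their counts if necessary.
- If one term is zero, some language extending $\sigma$ splits $j+1$ ways. By definition, there is again a $(j+1)$-witness at $\sigma$.

Both cases are contradictions, so $B(L)\le B(\sigma)\le j$. ∎

**Lemma 3.** *A class with a computable budget of order $k$ is $\pi(k)$-emulatable. If $k=1$, no coins are needed.*

*Proof.* Replacing each $B_b$ by $\min\{B_b,k\}$ preserves (B1)–(B4), so assume $B_b\le k$.

The emulator is shown in Figure 1. It plays one of $2k-1$ voters, chosen uniformly. Voter $j$ reads the transcript until it reaches the first prefix $\sigma_j$ with $2k-B(\sigma_j)\ge j$. For $i<j$, the transcript $\sigma_i$ is a prefix of $\sigma_j$. Hence $\delta$ can reconstruct the votes of all earlier voters before casting vote $j$.

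```python
def mu(n, ask):                  # ask(t): answer to the t-th question
    j = randint(1, 2*k - 1)
    sigma = []
    while 2*k - B(n, sigma) < j:
        sigma.append(ask(len(sigma) + 1))
    return n, j, sigma

def delta(model, q):
    n, j, sigma = model
    ones, t = 0, 0
    for i in range(1, j + 1):
        while 2*k - B(n, sigma[:t]) < i:
            t += 1
        vote = int(ones < k - B0(n, sigma[:t], q))
        ones += vote
    return vote
```

*Figure 1: An emulator built from a budget. If the input to `delta` is malformed, has $q\notin Q_n$, or violates $1\le j\le 2k-B(\sigma)$, it returns $0$ instead.*

Fix $q\in Q_n$, and define the caps
$$c_b(i)=k-B_{1-b}(\sigma_i,q).$$
They are nonnegative, and by (B1) they are nondecreasing in $i$. By (B2),
$$c_0(i)+c_1(i)\ge 2k-B(\sigma_i)\ge i.$$

We claim that at most $c_b(i)$ of the first $i$ votes equal $b$. Inductively, the first $i-1$ votes respect both caps at $i$. If fewer than $c_1(i)$ of them are $1$, voter $i$ votes $1$ and the claim holds. Otherwise, at most $i-1-c_1(i)\le c_0(i)-1$ of them are $0$. Voter $i$ then votes $0$, and the claim holds again.

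On a language $L\in\mathcal L$, the voters that halt are exactly $1,\dots,J$, where $J=2k-B(L)$. By (B3), $k\le J\le 2k-1$, so the halting probability is at least $\pi(k)$. If $L(q)=b$, then by (B4) the number of wrong votes is at most
$$c_{1-b}(J)=k-B_b(\sigma_J,q)\le k-B(L).$$
Thus at least $J-(k-B(L))=k$ of the $2k-1$ voters halt and are right. When $k=1$, there is only one voter. ∎

**Lemma 4.** *If a class is $p$-emulatable for some $p>\pi(k+1)$, then it has a computable budget of order $k$.*

*Proof.* By lowering $p$ slightly, assume it is rational. Put $\gamma=2p-1>0$. The idea is to measure, in units of $\gamma$, the probability that training has not yet ended.

Fix $n$. Given $\sigma$ of length $t$, run $\mu(n)$ for $t$ steps on each of the $2^t$ coin sequences of length $t$. Answer queries from $\sigma$, and abandon any run that asks a question outside the first $t$. Let $h(\sigma)$ be the fraction of the $2^t$ runs that halt. Let $h_b(\sigma,q)$ be the fraction that halt with a model on which $\delta$ answers $b$ to $q$.

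These are computable rationals. They do not decrease when $\sigma$ is extended, and $h_0+h_1=h$. Every halting run uses finitely many steps and queries. So, for $L\in\mathcal L$, the numbers $h(L[t])$ converge from below to the halting probability $h(L)\ge p$.

Define
$$B(\sigma)=\Big\lfloor\frac{1-h(\sigma)}{\gamma}\Big\rfloor+1,\qquad
C_b(\sigma,q)=\Big\lfloor\frac{1-p-h_{1-b}(\sigma,q)}{\gamma}\Big\rfloor+1,$$
and let $B_b=\min\{B,\max\{0,C_b\}\}$. Condition (B1) is clear.

For (B2), there is nothing to prove if $B_0$ or $B_1$ is zero. Otherwise, since $2-2p=1-\gamma$,
$$B_0+B_1\le C_0+C_1\le\Big\lfloor\frac{1-\gamma-h(\sigma)}{\gamma}\Big\rfloor+2=B.$$

For (B3), the floor function is right-continuous, so
$$B(L)=\Big\lfloor\frac{1-h(L)}{\gamma}\Big\rfloor+1.\tag{1}$$
The hypothesis $p>(k+1)/(2k+1)$ is equivalent to $(1-p)/\gamma<k$. Since $p\le h(L)\le1$, we get $1\le B(L)\le k$.

For (B4), suppose $L(q)=b$. The runs counted by $h_{1-b}(L[t],q)$ halt and are wrong, while runs of total probability at least $p$ halt and are right. Therefore
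$$1-h(L)\le 1-p-h_{1-b}(L[t],q).$$
By (1), $B(L)\le C_b(L[t],q)$. Since also $B(L)\le B(L[t])$, condition (B4) follows. ∎

*Proof of Theorem 1.* Lemma 2 gives $w\le v$.

If $v$ is finite, Lemma 3 achieves $\pi(v)$. For $v=1$, this is plainly optimal. For finite $v\ge2$, any larger probability would give a computable budget of order $v-1$ by Lemma 4, a contradiction. If $v=\infty$, a random bit achieves $\frac12$. Any $p>\frac12$ exceeds some $\pi(k+1)$, and so is ruled out by Lemma 4.

Lemmas 3 and 4 hold with the same proofs relative to any advice, and every budget is computable from some advice. So the same argument applies to $p^*$, with the least order of an arbitrary budget in place of $v$. By Lemma 2, this order is $w$.

Finally, a budget of order $1$ gives a coin-free emulator, and Lemma 1 turns it into an $\aleph$-emulator. Conversely, an $\aleph$-emulator gives success probability $1$. This forces $v=1$, or $w=1$ if advice is used. ∎

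### 4.4 Discussion

Theorem 1 says exactly when randomness can be removed.

**Corollary 1.** *Suppose $\mathcal L$ is $p$-emulatable. Then it is $\aleph$-emulatable if $p>\frac23$. If training halts with probability $1$ for all $L\in\mathcal L$ and all $n$, then $p>\frac12$ suffices.*

*Proof.* In the first case, $\pi(v)>\frac23$ forces $v=1$. In the second, apply Lemma 4 with $k$ large. Equation (1) gives $B(L)=1$ for every $L$, so the budget has order $1$. ∎

Both thresholds are tight, by Theorem 2 below. The intermediate values $\frac23,\frac35,\dots$ thus come from runs that wait for evidence which may never arrive. If training must end, the optimum is either $1$ or $\frac12$.

Infinite width is often easy to recognize. Call $L\in\mathcal L$ *unstable* if there is a level $n$ with the following property: for every $t$, some $L'\in\mathcal L$ extends $L[t]$ and has $\{L(q),L'(q)\}=\{0,1\}$ for some $q\in Q_n$.

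**Corollary 2.** *A class with an unstable language has $p^*=\frac12$. If all languages in a class agree on which expressions are valid in which contexts, and none is unstable, then $p^*=1$.*

*Proof.* Suppose an unstable $L$ splits $k$ ways at its level $n$. Then $L$ and $L'$ form a $(k+1)$-witness at each $L[t]$. By induction, the width is infinite.

For the second claim, suppose $L$ splits $2$ ways. Since validity is shared, $L$ is defined on the question in each witness, so it disagrees with $L_0$ or $L_1$. Then $L$ is unstable. Hence the width is $1$. ∎

This strengthens the impossibility theorem of Merrill et al. (2021) to its quantitative limit.

**Corollary 3.** $p^*(\mathrm{LEQ})=\frac12$.

*Proof.* We use the same indistinguishable languages as their proof. The first $t$ questions involve finitely many numerals. Once $m$ exceeds $1$ and all of these numerals, every comparison with `M` in those questions is true, and $m$ differs from every other value occurring in them. So $L_m[t]=L_\infty[t]$. Yet in the program with numeral $m$, the expressions `leq()` and `True` are equal in $L_\infty$ and unequal in $L_m$. Thus $L_\infty$ is unstable. ∎

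## 5 Context Independence

Call a language *context-independent* if each expression has the same value in all contexts where it is valid. Strong transparency is often summarized this way, including in the introduction of Merrill et al. (2021). Formally, it also requires these expressions to be valid in the empty context. We show that dropping this requirement allows every degree of failure.

Let $E$ be a finite nonempty set of words from $\{a,aa,aaa,\dots\}$. A *lexicon* is a function $f:E\to\mathbb N$. It *answers* a question $(e,e',\kappa)$ about words of $E$ with $1$ if $f(e)=f(e')$, and with $0$ otherwise. Let $F$ be a nonempty set of lexicons, any two of which answer some question differently. Such a set is finite.

For $i\ge1$, put $\kappa_i=\langle\#^i,\lambda\rangle$. Take $f\in F$ and a finite set $V$ of pairs $(e,i)$, with $e\in E$ and $i\ge1$, in which every word of $E$ appears. The language $L_{f,V}$ has strings $\#^ie$ and denotations
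$$[\![e\mid\kappa_i]\!]=f(e)\qquad\text{for }(e,i)\in V.$$
All other denotations are $\emptyset$. Let $\mathrm{LEX}(F)$ be the class of all such languages. Each is finite and context-independent.

**Theorem 2.** *The width and effective width of $\mathrm{LEX}(F)$ both equal $|F|$. Hence its optimal success probability is $|F|/(2|F|-1)$, with or without advice.*

Let $P(L)$ be the set of lexicons in $F$ that agree with $L$ on every question where $L$ is defined. It is nonempty, since $f\in P(L_{f,V})$. The main point is that two words may first meet in an arbitrarily remote context.

**Lemma 5.** *Given $t$ and $L=L_{f,V}$ with $|P(L)|\ge2$, one can compute $L_0,L_1\in\mathrm{LEX}(F)$ and a question $q$ about words of $E$ such that $L_b[t]=L[t]$, $L_b(q)=b$, and $P(L)$ is the disjoint union of $P(L_0)$ and $P(L_1)$.*

*Proof.* Choose words $e,e'$ whose equality is disputed within $P(L)$. Choose $i$ larger than all indices in $V$, with $\kappa_i$ absent from the first $t$ questions. Put $q=(e,e',\kappa_i)$, pick $f_b\in P(L)$ answering $b$ to $q$, and set
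$$L_b=L_{f_b,\;V\cup\{(e,i),(e',i)\}}.$$
Outside $\kappa_i$, the languages $L_b$ and $L$ have the same valid expressions and the same equalities. Hence $L_b[t]=L[t]$. The only new constraint is $L_b(q)=b$, so $P(L_b)$ consists of the members of $P(L)$ answering $b$ to $q$. ∎

*Proof of Theorem 2.* At a level covering all words of $E$, Lemma 5 and induction on $|P(L)|$ show that each $L$ splits $|P(L)|$ ways. If no two words share a context in $L$, then $P(L)=F$. So $w\ge|F|$.

For the upper bound, note that $\lambda$ is never valid. Thus $e$ is valid in $\kappa$ iff $\aleph_L(e,\lambda,\kappa)=0$. For $e,e'\in E$, say that $\sigma$ *certifies* answer $b$ to $q=(e,e',\kappa)$ if it records $b$ for $q$, and records $0$ for both $(e,\lambda,\kappa)$ and $(e',\lambda,\kappa)$.

Let $P(\sigma)$ be the set of lexicons in $F$ that give all certified answers. Put $B(\sigma)=|P(\sigma)|$. Let $B_b(\sigma,q)$ count the members of $P(\sigma)$ answering $b$ to $q$, or be $0$ if $q$ is not about words of $E$. These functions are computable and satisfy (B1) and (B2). We have $B(L)=|P(L)|$, which gives (B3) with order $|F|$. If $L(q)=b$, every member of $P(L)\subseteq P(L[t])$ answers $b$ to $q$, which gives (B4). So $v\le|F|$, and $w\le v$ completes the proof. ∎

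**Corollary 4.** *Every width in $\{1,2,\dots,\infty\}$ occurs for a class of finite, context-independent languages with Boolean values. The class of all such languages has $p^*=\frac12$.*

*Proof.* On the words $a,\dots,a^k$, let $F_k=\{f_1,\dots,f_k\}$, where $f_j(a^i)$ is $1$ for $i\le j$ and $0$ otherwise. These lexicons induce distinct partitions of the words, so $\mathrm{LEX}(F_k)$ has width $k$. Any class containing every $\mathrm{LEX}(F_k)$ has infinite width. ∎

## 6 Variable Binding

We now turn to languages whose expressions do change value. Fix finitely many operator symbols, of maximum arity $d\ge1$, including at least one constant. Fix a finite set of variables containing `x` and `y`. A *program* has the form
$$z_1=u_1;\ \dots;\ z_k=u_k;\ u\qquad(k\ge0),$$
where the $z_i$ are variables and $u_1,\dots,u_k,u$ are terms. Each variable must be assigned before it is read, and may be reassigned freely.

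An *interpretation* $A$ is a set with an operation for each symbol, in which every element is the value of a variable-free term. In the language $L_A$, an expression $e$ is valid in $\langle l,r\rangle$ if $ler$ is a program and this occurrence of $e$ is a subterm of one of $u_1,\dots,u_k,u$. It denotes its value under the assignments then in force. Let FIN be the class of all $L_A$ with $A$ finite. No bound on $|A|$ is known to the emulator.

**Theorem 3.** *FIN is $\aleph$-emulatable, using $O(|A|^{d+1})$ queries on $L_A$. However, for every infinite interpretation $A$,*
$$p^*(\mathrm{FIN}\cup\{L_A\})=\tfrac12.$$

*Proof.* For the first claim, we close a table in the manner of Angluin (1987). Keep a list $R$ of variable-free terms with distinct values, initially empty. For each symbol $g$, including constants, and each unprocessed tuple $\vec u$ of arguments from $R$, compare $g(\vec u)$ with every member of $R$ in the empty context. If none matches, append $g(\vec u)$ to $R$. Record which member has the value of $g(\vec u)$.

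Since $|R|\le|A|$, this ends after $O(|A|^{d+1})$ queries. The values of $R$ are then closed under all operations, so the table describes an isomorphic copy of $A$. Given the table, $\delta$ answers any valid question by running the two programs. Lemma 1 now applies.

For the second claim, we show that $L_A$ is unstable. Given $t$, consider the finitely many programs involved in the first $t$ questions. Let $S\subseteq A$ be the finite set of values taken by their subterms. Define operations on $S\cup\{*\}$, where $*$ is new: use the operation of $A$ if the arguments and result all lie in $S$, and return $*$ otherwise. Let $A'$ be the part generated by the constants.

Those programs run identically in $A$ and $A'$, and validity does not depend on the interpretation. So $L_{A'}[t]=L_A[t]$. Since $A$ is infinite and $A'$ is finite, two variable-free terms $u,u'$ differ in $A$ but agree in $A'$. The two languages then disagree about whether `x` equals `y` after the assignments $\mathtt x=u;\ \mathtt y=u';$. This question lies in $Q_1$, so Corollary 2 applies. ∎

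## 7 Towards Natural Language

Our results concern formal classes, and we make no claim about the width of any model of English. Still, Theorem 1 survives several changes that such a model would need.

**Other Relations.** Lemmas 2–4 treat $L(q)$ simply as a partial Boolean function. They apply unchanged if a question asks about entailment or contradiction instead of equality.

**Other Oracles.** Likewise, the lemmas use only that $L[t]$ is a prefix of a sequence of yes/no answers. Modal assertions or perceptual queries can be interleaved into that sequence. The benefit of a new modality is then given exactly by how much it reduces the width, or the effective width.

**Expressions That Cannot Stand Alone.** Many natural expressions occur only inside larger constructions. Theorem 2 shows that this can obstruct emulation even without ambiguity, because a learner may never know whether two expressions will eventually be comparable.

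## 8 Stepping Back

**Key Takeaways.** The limit on emulation is set by how many conflicting alternatives survive every finite amount of evidence. This number determines the best success probability exactly. Context dependence is neither necessary nor sufficient for failure: fixed Boolean meanings can force chance performance, while freely reassigned variables can be emulated without error.

**Open Questions.** Our formula ignores the number of queries. Is there a quantitative version of width that characterizes emulation with polynomially many? We have also modeled training as one run shared by all expressions up to a given length. What is the optimum if each expression has its own run, and these runs may diverge separately?

## Appendix A: When Advice Matters

Theorem 1 involves two parameters, $w$ and $v$. We give a general condition under which they coincide, and then show that both are needed.

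### A.1 Decidable Classes

Let $\mathcal L=\{L_i\}$ be indexed by strings. Consider the structure whose elements are indices and strings, with three relations:

- $\aleph_{L_i}(e,e',\langle l,r\rangle)=1$;
- $e$ is valid in $\langle l,r\rangle$ in $L_i$;
- $|u|\le|u'|$.

Call the class *first-order decidable* if an algorithm decides the first-order sentences, with parameters, of this structure. Structures whose domains and relations are recognized by synchronous finite automata have this property (Khoussainov and Nerode, 1995).

**Theorem 4.** *For a first-order decidable class, $v=w$, and one can decide from $k$ whether $w\le k$. In particular, the class is $\aleph$-emulatable iff its width is $1$.*

*Proof.* In Definition 3, we can replace "for every $t$, agreement on the first $t$ questions" by "for every string $u$, agreement on all questions whose strings have length at most $|u|$." Indeed, each finite set of either kind is contained in one of the other kind. Represent the level $n$ by a string of length $n$. By recursion on $k$, we can now write a first-order formula saying that $L_i$ splits $k$ ways at level $n$. This decides whether $w\le k$.

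If $w=\infty$, then $v=\infty$. Otherwise, take the budget constructed in Lemma 2. The statement that $L_i$ extends a given $\sigma$ is a finite conjunction. So $B_b(\sigma,q)\ge j$ and $B(\sigma)\ge j$ are first-order sentences that we can construct and decide. All values are at most $2w$, so the budget is computable. ∎

### A.2 A Purely Computational Obstacle

The next construction is a tree diagonalization in the style of Kummer (1994) and Ambainis (2008).

**Theorem 5.** *For each $k\in\{2,3,\dots,\infty\}$, there is a computably enumerable class of finite, context-independent languages with $w=1$ and $v=k$.*

*Proof.* First let $k$ be finite, and take $F_k$ from Corollary 4. Enumerate the partial computable functions $\varphi_s$ from transcripts to $\mathbb N$. Computably assign each pair $(k,s)$ its own *tag* $i\ge1$.

For each $s$, enumerate a root $L_{f_1,V}$ with $V=\{(a^j,\,i+j-1):1\le j\le k\}$. This root has $P(L)=F_k$. For every enumerated language $L$ with this tag and $|P(L)|\ge2$, search in parallel for a $t$ such that $\varphi_s(L[t])$ halts with value below $|P(L)|$. At the first success, enumerate the two languages from Lemma 5 as the children of $L$. Call the resulting class $\mathcal C_k$.

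Each language receives children at most once, and $|P|$ strictly decreases from parent to child. So each tag has finitely many languages. The tag of $L$ is the least $i$ for which $a$ is valid in $\kappa_i$, and a finite transcript reveals it. A longer transcript separates $L$ from every language with that tag and a different oracle. No $2$-witness exists at this transcript, so $w=1$.

Since $\mathcal C_k\subseteq\mathrm{LEX}(F_k)$, Theorem 2 gives $v\le k$. Suppose there were a computable budget of order less than $k$. Its function $B$ at level $k$ equals some $\varphi_s$. The root for $(k,s)$ satisfies
$$B(L)<|P(L)|.\tag{2}$$
Any language in that tree satisfying (2) has $|P(L)|\ge2$ by (B3), and its search succeeds at some $t$. By (B4) and (B2), its children satisfy
$$B(L_0)+B(L_1)\le B(L[t])<|P(L_0)|+|P(L_1)|.$$
So one child also satisfies (2). This gives an infinite path in a finite tree, a contradiction. Hence $v=k$.

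For $k=\infty$, take the union of all the classes $\mathcal C_k$. Each tag still has finitely many languages, so $w=1$. A budget for the union is a budget for every $\mathcal C_k$, so $v=\infty$. ∎
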